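\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathpazo,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{innerformal}{Theorem}
\newenvironment{formal}[1]
 {\renewcommand\theinnerformal{#1}\begin{innerformal}[formal statement]}
 {\end{innerformal}}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\abs}[1]{|#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\Comp}{\mathbb{C}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\SQ}[1]{\mathsf{SQ}_{#1}}
\newcommand{\myp}{\mathfrak{p}}

\begin{document}

\title{A Data-Processing Inequality for the\\ Robust Dequantization of Sparse Quantum Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
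Dequantized algorithms access a vector $u$ by querying its entries and by sampling from the distribution $p_u(i)\propto\abs{u(i)}^2$. Le Gall showed that many of them still work when the sampler is only $\varepsilon$-close to $p_u$ in total variation distance. His method for sampling from the output vector, however, multiplies $\varepsilon$ by the overhead of rejection sampling. For a degree-$d$ Quantum Singular Value Transformation of an $s$-sparse matrix, this overhead is of order $s^d$. Quantum operations suffer no such loss, because they cannot increase the trace distance.

We ask whether the loss is necessary, and show that it is not. For any $s$-sparse matrix $M$ with $\norm{M}\le 1$ and any unit vector $u$, we give a classical procedure that consumes \emph{one} sample, makes roughly $s^2$ queries, and behaves like the quantum operation $M$ applied to \emph{one} copy of $\ket{u}$ and followed by a measurement. It samples from $p_{Mu}$ with error arbitrarily close to $\varepsilon/\norm{Mu}^2$, whatever the sparsity. This bound is optimal, including its constant. As a consequence we determine the sampling error that can be tolerated when dequantizing the sparse Quantum Singular Value Transformation, matrix inversion and Hamiltonian simulation. It is exponentially larger than what earlier techniques allow. The procedure also applies to nonlinear maps, and it extends gate-by-gate sampling to circuits of arbitrary sparse, possibly non-unitary, operations.
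\end{abstract}

\section{Introduction}

\subsection{Background}
Many quantum algorithms for linear algebra, beginning with the algorithm of Harrow, Hassidim and Lloyd \cite{HHL}, receive copies of a state $\ket{u}$ and prepare a state proportional to $Mu$ for some matrix~$M$. The Quantum Singular Value Transformation (QSVT) \cite{GSLW} does this when $M$ is a bounded polynomial of an input matrix. Measuring the output gives a sample from $p_{Mu}$, where for a nonzero vector $v$ we write $p_v(j)=\abs{v(j)}^2/\norm{v}^2$.

Tang \cite{Tang} proposed to compare such algorithms with classical algorithms that can query the entries of $u$ and sample from $p_u$. In this model the QSVT has been dequantized for low-rank matrices \cite{BT,Chia}, and for sparse matrices when the degree is small \cite{GL}. Le Gall \cite{LG} then introduced \emph{$\varepsilon$-approximate sampling-and-query access}, written $\SQ{\varepsilon}(u)$. Here the queries are exact, but the samples come from an unknown distribution within total variation distance $\varepsilon$ of $p_u$. He showed that the frameworks of \cite{Chia,GL} survive when $\varepsilon$ is small enough. Sakamoto and Fujii \cite{SF} have since used this model to dequantize the simulation of geometrically local linear dynamics.

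\subsection{Motivation: Propagation of the sampling error}\label{sec:motivation}
Let $u$ be a unit vector, let $M$ be a matrix with $\norm{M}\le 1$, and write $q=\norm{Mu}^2$. Suppose that a quantum computer applies the operation $M$ to a state at trace distance $\varepsilon$ from $\ket{u}$. By the data-processing inequality, the probability of every event changes by at most $\varepsilon$. The ideal operation succeeds with probability $q$, so conditioned on success we sample from $p_{Mu}$ with error at most $\varepsilon/q$. This holds however complicated $M$ is.

Now consider the natural classical method for an $s$-sparse matrix $M$. Take a sample $i$, propose the row $j$ with probability $\abs{M(j,i)}^2$, and accept it with probability $\rho(j)/s$, where
\begin{equation}\label{eq:rho}
\rho(j)=\frac{\abs{\sum_i M(j,i)u(i)}^2}{\sum_i\abs{M(j,i)u(i)}^2}\in[0,s].
\end{equation}
With a perfect sampler, an accepted row is distributed according to $p_{Mu}$, and one is obtained after about $s/q$ samples and $s^2/q$ queries. With an approximate sampler, the analysis of robust rejection sampling in \cite[Section~5.1]{LG} bounds the error by $3\varepsilon s/q$. The extra factor $s$ really occurs (see Section~\ref{sub:plain}). It is also large: when $M$ is a degree-$d$ polynomial of an $s$-sparse matrix, it becomes $s^d$.

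This leaves room for a quantum advantage in \emph{robustness} even where the classical running time is acceptable. For instance, if $s$ is constant and $d=O(\log\log n)$, then the method above runs in time polylogarithmic in the dimension $n$. But it needs a sampler whose error vanishes as $d$ grows, while the quantum algorithm tolerates a constant error. We are led to the following question.
\begin{quote}
\emph{Must a dequantized algorithm amplify the error of its sampler, or does sampling-and-query access obey a data-processing inequality?}
\end{quote}

\subsection{Our results}
We show that a data-processing inequality holds, at almost no extra cost.

\paragraph{Sampling without amplification.} Our main result is as follows (see Section~\ref{sub:linear} for the formal statement).

\begin{theorem}[Informal version]\label{th:main}
Let $M$ be an $s$-sparse matrix with $\norm{M}\le1$, let $u$ be a unit vector, and let $\gamma,\beta\in(0,1]$. Given $\SQ{\varepsilon}(u)$, there is a procedure that uses one sample and time $O(s^2\gamma^{-2}\log(e/\beta))$, and succeeds with probability $q/(1+\gamma)\pm(\varepsilon+\beta)$. Conditioned on success, it samples from $p_{Mu}$ with error at most $(1+\gamma)(\varepsilon+\beta)/q$.
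\end{theorem}

Both the error and the number of samples thus match the quantum operation. For constant $\gamma$, the time per output sample exceeds that of plain rejection sampling only by a logarithmic factor. When $M$ is an isometry, a different procedure achieves $\gamma=\beta=0$ (Proposition~\ref{prop:iso}), so $\SQ{\varepsilon}$ is closed under sparse isometries with exactly the same $\varepsilon$.

Linearity turns out to be unnecessary (Section~\ref{sub:nonlinear}).

\begin{theorem}[Informal version]\label{th:nonlinear}
Theorem~\ref{th:main} remains true when $M$ is replaced by any map $F$ with an $s$-sparse dependency graph such that $\norm{F(x)}\le\norm{x}$ for all $x$.
\end{theorem}

\paragraph{Lower bounds.} In Section~\ref{sec:lower} we show that the error bound is optimal and that the logarithm is needed.

\begin{theorem}[Informal version]\label{th:lower}
No algorithm making a sublinear number of queries can guarantee an error smaller than $\varepsilon/q-o(1)$, however many samples it takes.
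\end{theorem}

\begin{theorem}[Informal version]\label{th:log}
Any one-sample procedure with the guarantee of Theorem~\ref{th:main} makes $\Omega(\log(1/\beta))$ queries in the worst case, even for $s=16$ and $\gamma=1$.
\end{theorem}

In particular, the exact result for isometries does not extend to all matrices of norm at most one.

\paragraph{Applications.} Table~\ref{table} summarizes the consequences, which are proved in Section~\ref{sec:app}.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|ll|}
\hline
Task & Quantum & Tools of \cite{LG} & \multicolumn{2}{l|}{This work}\\\hline
Sampling from $p_{Uu}$ (isometry) & $\eta$ & $\Omega(\eta/s)$ & $\eta$ & Prop.~\ref{prop:iso}\\\hline
Sampling from $p_{Mu}$ & $\eta q$ & $\Omega(\eta q/s)$ & $(1-\xi)\eta q$ & Th.~\ref{th:main}\\\hline
Sparse QSVT, degree $d$ & $\eta q$ & $\Omega(\eta q/s^d)$ & $(1-\xi)\eta q$ & Th.~\ref{th:qsvt}\\\hline
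Sparse matrix inversion & $\eta/\kappa^2$ & $s^{-O(\kappa\log(\kappa/\eta))}$ & $(1-\xi)\eta/\kappa^2$ & Cor.~\ref{cor:inv}\\\hline
Hamiltonian simulation, time $t$ & $\eta$ & $s^{-O(t+\log(1/\eta))}$ & $(1-\xi)\eta$ & Cor.~\ref{cor:inv}\\\hline
Estimating $u^\dagger Mu$ ($M$ Hermitian) & $\eta/2$ & $\Omega(\eta^2)$ & $(1-\xi)\eta/2$ & Th.~\ref{th:element}\\\hline
\end{tabular}
\caption{Input error $\varepsilon$ that suffices for output error $\eta$; larger is better. Here $\xi>0$ is an arbitrarily small constant. The quantum column is the trace distance allowed by the data-processing inequality. The sampling bounds in the next column are not stated in \cite{LG}. They follow from it as explained in Section~\ref{sec:motivation}.}\label{table}
\end{table}

\begin{itemize}
\item {\bf Sparse QSVT (Section~\ref{sub:qsvt}).} Sampling from the output with error $\eta$ has a sharp threshold at $\varepsilon=\eta q$, independent of the sparsity and the degree. For matrix inversion with condition number $\kappa$ the threshold is $\Theta(\eta/\kappa^2)$. For Hamiltonian simulation it is $\eta$, for every evolution time.
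\item {\bf Matrix elements (Section~\ref{sub:element}).} Given approximate samplers for $u$ and $v$, we estimate $v^\dagger Mu$ with bias $O(\varepsilon)$. The estimator of \cite[Section~6.3]{LG} is faster and needs only one of the two samplers, but its bias is of order $\sqrt{\varepsilon}$.\footnote{The theorem there is stated with the condition $\varepsilon\le\eta/9$, but its proof uses $2\sqrt{2\varepsilon}<\eta$. With a sampler for $v$ only, a condition of order $\eta^2$ is necessary. Take $M=I$, $u=e_k$ and $v=\sqrt{1-\varepsilon}\,e_1\pm\sqrt{\varepsilon}\,e_k$ for an unknown $k$, with a sampler that always returns $1$.} For expectation values ($u=v$) the two algorithms use the same access.
\item {\bf Circuits of sparse operations (Section~\ref{sub:circuit}).} Given query access to the intermediate vectors, we sample from the output of $T$ consecutive sparse operations with overhead polynomial in $s$ and $T$. Iterating plain rejection sampling has overhead $s^T$, so this is useful even for $\varepsilon=0$.
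\end{itemize}

Our results concern errors in the samplers of vectors. We do not treat matrices that are themselves given by approximate samplers, so we do not improve the low-rank results of \cite{LG}. As in \cite{GL,LG}, our running time for general sparse matrices is exponential in the degree.

\paragraph{Related work.} The idea of moving a classical sample along with a quantum state comes from hidden-variable theories. Bell \cite{Bell} defined a jump process that does this for Hamiltonian evolution. Aaronson \cite{Aaronson} used the max-flow min-cut theorem to obtain a stochastic map taking $p_u$ to $p_{Uu}$ along the nonzero entries of a unitary $U$, and Apers, Sarlette and Ticozzi \cite{AST} used flows in a similar way for quantum walks. These flows are computed from the whole vector $u$. The closest algorithmic result is the gate-by-gate sampler of Bravyi, Gosset and Liu \cite{BGL}, which handles unitaries that are block-diagonal with small blocks. We are not aware of an earlier procedure of this kind, with cost independent of the dimension, for general sparse non-unitary maps.

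\subsection{Overview of our techniques}
A procedure that takes a \emph{single} sample, and otherwise only makes queries, is a fixed random map applied to that sample. It therefore cannot amplify the sampling error. So it is enough to design a one-sample procedure that is correct for a perfect sampler and succeeds with probability close to~$q$. Plain rejection sampling only succeeds with probability $q/s$.

\paragraph{Recycled rejection sampling.} We generate $L\approx s$ proposals from one sample, by a random walk that alternates between the columns and the rows of $M$. Each proposal $j_t$ has the same marginal distribution as in Section~\ref{sec:motivation}. We then output $j_t$ with probability $\rho(j_t)/((1+\gamma)L)$. This gives exactly the right distribution, provided that these probabilities sum to at most one. (Selecting a state from a weighted trajectory is familiar from Monte Carlo methods, see for instance \cite{Neal}.)

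\paragraph{A tail bound from the operator norm.} We must therefore show that the average of $\rho$ along the walk rarely exceeds $1+\gamma$, although single values can be as large as $s$. The walk need not mix, and may even be disconnected, so this average need not be close to its mean $q$. The reason it is bounded from above is that $\norm{M}\le1$. Intuitively, if the walk could linger in a region where $\rho$ is large on average, then $M$ would stretch the restriction of $u$ to that region. We express this as an inequality between quadratic forms (Definition~\ref{def:dom}). We then apply the transfer-operator method for Markov chains \cite{Gillman}, with this inequality in place of a spectral gap.

\section{Preliminaries}

\subsection{Notations and general definitions}
We write $[n]=\{1,\ldots,n\}$ and $x^+=\max(x,0)$. The norm $\norm{\cdot}$ is the Euclidean norm for vectors and the spectral norm for matrices. Arithmetic operations have unit cost, and sampling from an explicit distribution on $k$ points has cost $O(k)$. The notation $\tilde O(\cdot)$ hides factors polylogarithmic in the dimension.

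A \emph{measure} is a nonnegative function $\mu$ on a finite set. We write $\mu(S)=\sum_{j\in S}\mu(j)$, and $\abs{\mu}$ for its total mass. For a real function $g$ we write $\norm{g}_\mu^2=\sum_j\mu(j)g(j)^2$. We compare measures using the metric
\[
\Delta(\mu,\nu)=\max_S\abs{\mu(S)-\nu(S)}=\max\Big(\sum_j(\mu(j)-\nu(j))^+,\ \sum_j(\nu(j)-\mu(j))^+\Big).
\]
For probability distributions this is the total variation distance.

\begin{lemma}\label{lemma:normalize}
If $\Delta(\mu,\nu)\le\varepsilon'\abs{\nu}$ with $\varepsilon'<1$ and $\abs{\nu}>0$, then $(1-\varepsilon')\abs{\nu}\le\abs{\mu}\le(1+\varepsilon')\abs{\nu}$ and $\Delta(\mu/\abs{\mu},\nu/\abs{\nu})\le\varepsilon'$.
\end{lemma}
\begin{proof}
For the first claim, take $S$ to be the whole set. If $\abs{\mu}\le\abs{\nu}$, the distance in the second claim is
\[
\sum_j\Big(\frac{\nu(j)}{\abs{\nu}}-\frac{\mu(j)}{\abs{\mu}}\Big)^+\le\frac{1}{\abs{\nu}}\sum_j(\nu(j)-\mu(j))^+\le\varepsilon'.
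\]
Otherwise, exchanging $\mu$ and $\nu$ gives the bound $\Delta(\mu,\nu)/\abs{\mu}\le\varepsilon'$.
\end{proof}

\subsection{Access to vectors and matrices}
\begin{definition}[\cite{LG}]
We have $\SQ{\varepsilon}(u)$ for a nonzero $u\in\Comp^n$ if we can query any entry of $u$, obtain $\norm{u}$, and draw independent samples from some distribution $\tilde p$ with $\Delta(\tilde p,p_u)\le\varepsilon$.
\end{definition}
Each of these operations is charged unit cost. A matrix is \emph{$s$-sparse} if each row and each column has at most $s$ nonzero entries. We always assume that we can list the nonzero entries of a given row or column, with their positions, at cost $O(s)$.

\begin{definition}
A \emph{sample transformer} is a randomized procedure that receives one index $i$, makes queries to the input but takes no samples, and outputs either an index $j$ or ``failure''. For a fixed input, we write $K(i,j)$ for the probability that it outputs $j$ when given $i$. For a measure $\mu$ we write $[\mu K](j)=\sum_i\mu(i)K(i,j)$.
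\end{definition}

\begin{lemma}\label{lemma:contract}
Every sample transformer satisfies $\Delta(\mu K,\nu K)\le\Delta(\mu,\nu)$ for all measures $\mu,\nu$.
\end{lemma}
\begin{proof}
For any set $S$ we have $0\le\sum_{j\in S}K(i,j)\le1$, and thus $[\mu K](S)-[\nu K](S)\le\sum_i(\mu(i)-\nu(i))^+$. The same holds with $\mu$ and $\nu$ exchanged.
\end{proof}

\section{Warming-Up: Sparse Isometries}
We begin with a case that can be solved exactly by combining two known tools: oblivious amplitude amplification \cite{BCCKS} and the resampling step of \cite{BGL}. It introduces the walk between rows and columns that we use later.

\begin{proposition}\label{prop:iso}
Let $U\in\Comp^{m\times n}$ be $s$-sparse with $U^\dagger U=I$, and let $u\in\Comp^n$ be nonzero. There is a sample transformer $K$ of cost $O(s^{5/2})$ that never fails and satisfies $p_uK=p_{Uu}$. In particular, from $\SQ{\varepsilon}(u)$ we can implement $\SQ{\varepsilon}(Uu)$ at cost $O(s^{5/2})$.
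\end{proposition}
\begin{proof}
We can assume $\norm{u}=1$. Let $k=\lceil\sqrt s\rceil$ and $\theta=\pi/(4k+2)$, so that $s\sin^2\theta\le1$. Let $d_j\le s$ be the number of nonzero entries in row $j$, and let
\[
E=\{(i,j):U(j,i)\ne0\}\cup\{(\bot,j):j\in[m]\}.
\]
Define isometries $C\colon\Comp^n\to\Comp^E$ and $R\colon\Comp^m\to\Comp^E$ by
\[
Ce_i=\sum_{j:\,U(j,i)\ne0}U(j,i)\,e_{(i,j)},\qquad
Re_j=\sin\theta\sum_{i:\,U(j,i)\neq0}e_{(i,j)}+\sqrt{1-d_j\sin^2\theta}\;e_{(\bot,j)}.
\]
Then $R^\dagger C=\sin\theta\cdot U$. The unit vectors $a=Cu$ and $b=RUu$ therefore satisfy
\[
b^\dagger a=\sin\theta,\qquad RR^\dagger a=\sin\theta\cdot b,\qquad CC^\dagger b=\sin\theta\cdot a.
\]
So on the plane spanned by $a$ and $b$, the projectors $CC^\dagger$ and $RR^\dagger$ act as the projections onto $a$ and $b$, respectively. Write $a=\sin\theta\cdot b+\cos\theta\cdot b^\perp$ and $z_x=\sin x\cdot b+\cos x\cdot b^\perp$. The unitaries $G_R=I-2RR^\dagger$ and $G_C=2CC^\dagger-I$ satisfy $G_Rz_x=z_{-x}$ and $G_Cz_x=z_{2\theta-x}$. Hence
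\[
(G_CG_R)^ka=z_{(2k+1)\theta}=b.
\]

Both unitaries are block-diagonal with blocks of size at most $s+1$. The blocks of $G_R$ group the elements of $E$ by their second coordinate. The blocks of $G_C$ group the pairs $(i,j)$ by $i$, and each $(\bot,j)$ forms its own block. A block-diagonal unitary $G$ preserves the squared norm of each block. So a sample from $p_z$ becomes a sample from $p_{Gz}$ if we resample it inside its block with weights $\abs{[Gz](e)}^2$.

Given $i$ with $u(i)\neq0$, choose $j$ with probability $\abs{U(j,i)}^2$. If $i\sim p_u$, then $(i,j)\sim p_a$. We apply the resampling step $2k$ times to obtain a sample from $p_b$, and output its second coordinate, which has distribution $p_{Uu}$. If $u(i)=0$ we output an arbitrary index.

Every intermediate vector is a known linear combination of $a$ and $b$, so each of its entries can be computed at cost $O(s)$. The total cost is $O(ks^2)$. The last claim follows from Lemma~\ref{lemma:contract}, since $\norm{Uu}=\norm{u}$ and an entry of $Uu$ costs $O(s)$.
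\end{proof}

For a general matrix $M$ the plane is no longer invariant. The intermediate vectors then involve powers of $M^\dagger M$, whose sparsity can grow exponentially with the number of steps. We need a different approach.

\section{Matrix-Vector Multiplication using Recycled Rejection Sampling}
We first describe the method for abstract distributions (Section~\ref{sub:recycle}). We then apply it to matrices (Section~\ref{sub:linear}) and to nonlinear maps (Section~\ref{sub:nonlinear}).

\subsection{Recycled rejection sampling}\label{sub:recycle}
Let $\pi$ be a probability distribution on a finite set $\mathcal I\times\mathcal J$, with marginals $p$ on $\mathcal I$ and $w$ on $\mathcal J$. We think of $p$ as the input distribution and of $w$ as the proposal distribution. For $f\colon\mathcal I\to\Real$ and $g\colon\mathcal J\to\Real$, we write $g-f$ for the function $(i,j)\mapsto g(j)-f(i)$.

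\begin{definition}\label{def:dom}
Let $\phi\ge1$. A measure $\nu$ on $\mathcal J$ is \emph{$\phi$-dominated} by $\pi$ if
\begin{equation}\label{eq:dom}
\norm{g}_\nu\le\norm{f}_p+\sqrt{\phi}\,\norm{g-f}_\pi
\end{equation}
holds for all $f\colon\mathcal I\to\Real$ and $g\colon\mathcal J\to\Real$.
\end{definition}

Taking $f=0$ and $g$ the indicator of $j$ gives $\nu(j)\le\phi\,w(j)$, which is the usual oversampling condition. In particular $\nu$ vanishes outside the support of $w$. On that support we write $\rho(j)=\nu(j)/w(j)$. Our procedure is described in Figure~\ref{fig:recycle}.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{14cm}
Procedure $\mathsf{Recycle}(i_1)$, with $L=\lceil 6\phi\gamma^{-2}\ln(e/\beta)\rceil$ and $\Lambda=(1+\gamma)L$
\begin{enumerate}
\item If $p(i_1)=0$, output ``failure''.
\item For $t=1,\ldots,L$: sample $j_t$ from $\pi(\cdot\mid i_t)$, and then $i_{t+1}$ from $\pi(\cdot\mid j_t)$.
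\item Compute $Z=\rho(j_1)+\cdots+\rho(j_L)$.
\item Select $t\in[L]$ with probability $\rho(j_t)/\max(Z,\Lambda)$ and output $j_t$. With the remaining probability, output ``failure''.
\end{enumerate}
\end{minipage}}
\caption{Procedure $\mathsf{Recycle}$.}\label{fig:recycle}
\end{figure}

\begin{proposition}\label{prop:recycle}
Assume that $\nu$ is $\phi$-dominated by $\pi$, and let $\gamma,\beta\in(0,1]$. Let $\mu(j)$ be the probability that $\mathsf{Recycle}$ outputs $j$ when $i_1\sim p$. Then $\mu(j)\le\nu(j)/(1+\gamma)$ for all $j$, and $\Delta(\mu,\nu/(1+\gamma))\le\beta$.
\end{proposition}

The proof rests on the following lemma, which makes no assumption on the mixing time of the walk.

\begin{lemma}\label{lemma:tail}
Assume that $\nu$ is $\phi$-dominated by $\pi$ and that $i_1\sim p$. For any $\theta>0$, and with $B=(1+1/\theta)\phi$, we have
\[
\Ex\Big[\exp\Big(\frac{Z-(1+\theta)L}{B}\Big)\Big]\le e.
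\]
\end{lemma}
\begin{proof}
We restrict $\mathcal I$ and $\mathcal J$ to the supports of $p$ and $w$, and use the inner products $\langle\cdot,\cdot\rangle_p$ and $\langle\cdot,\cdot\rangle_w$. Define $[Cg](i)=\sum_j\pi(j\mid i)g(j)$. The adjoint of this operator is $[C^*f](j)=\sum_i\pi(i\mid j)f(i)$. The sequence $j_1,\ldots,j_L$ is a stationary Markov chain with marginal $w$ and transition operator $P=C^*C$. As for any two-block Gibbs sampler \cite{LWK}, the operator $P$ is thus self-adjoint and positive semidefinite.

Fix $g$ and take $f=Cg$. Since $f$ is the conditional expectation of $g$ under $\pi$, we have $\norm{f}_p\le\norm{g}_w$ and
\[
\norm{g-f}_\pi^2=\norm{g}_w^2-\norm{Cg}_p^2=\langle g,(I-P)g\rangle_w.
\]
We square Inequality~\eqref{eq:dom} and use $(x+y)^2\le(1+\theta)x^2+(1+1/\theta)y^2$. This gives
\[
\langle g,\rho g\rangle_w=\norm{g}_\nu^2\le(1+\theta)\norm{g}_w^2+B\,\langle g,(I-P)g\rangle_w.
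\]
Let $V=(\rho-1-\theta)/B$, which we also view as a multiplication operator. Since $g$ was arbitrary, we have shown $V\preceq I-P$. Together with $1-x\le e^{-x}$, this yields
\[
0\preceq P\preceq I-V\preceq e^{-V}.
\]
It follows that $V\le1$ pointwise, and that $W=e^{V/2}Pe^{V/2}$ satisfies $0\preceq W\preceq I$. Writing $\mathbf 1$ for the constant function, we conclude that
\[
\Ex\Big[\prod_{t=1}^Le^{V(j_t)}\Big]
=\langle\mathbf 1,e^V(Pe^V)^{L-1}\mathbf 1\rangle_w
=\langle e^{V/2}\mathbf 1,W^{L-1}e^{V/2}\mathbf 1\rangle_w
\le\sum_jw(j)e^{V(j)}\le e.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:recycle}]
Each $j_t$ has distribution $w$. For $j$ in the support of $w$ we thus have
\[
\mu(j)=\Ex\Big[\sum_{t=1}^L\frac{\mathbf 1[j_t=j]\,\rho(j)}{\max(Z,\Lambda)}\Big]\le\frac{L\,w(j)\rho(j)}{\Lambda}=\frac{\nu(j)}{1+\gamma},
\]
and for other $j$ both sides vanish. Because of this pointwise inequality, the distance between the two measures is the difference of their masses:
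\[
\Delta\Big(\mu,\frac{\nu}{1+\gamma}\Big)=\Ex\Big[\frac Z\Lambda-\frac{Z}{\max(Z,\Lambda)}\Big]=\frac{\Ex[(Z-\Lambda)^+]}{\Lambda}.
\]
Apply Lemma~\ref{lemma:tail} with $\theta=\gamma/2$. Then $B\le3\phi/\gamma\le\Lambda$ and $\gamma L/(2B)\ge\ln(e/\beta)$. By Markov's inequality, for every $y\ge0$,
\[
\Pr[Z\ge\Lambda+y]\le e\cdot\exp\Big(-\frac{\gamma L/2+y}{B}\Big)\le\beta e^{-y/B}.
\]
Integrating over $y$ gives $\Ex[(Z-\Lambda)^+]\le\beta B\le\beta\Lambda$.
\end{proof}

\subsection{Sparse matrices}\label{sub:linear}
We can now prove our main result.

\begin{formal}{1}
Let $M\in\Comp^{m\times n}$ be $s$-sparse with $\norm{M}\le1$, let $u\in\Comp^n$ be nonzero, and let $\gamma,\beta\in(0,1]$. Write $\nu(j)=\abs{[Mu](j)}^2/\norm{u}^2$ and $q=\abs{\nu}$. There is a sample transformer $K$ of worst-case cost $O(s^2\gamma^{-2}\log(e/\beta))$ such that
\begin{equation}\label{eq:main}
\Delta\Big(\tilde pK,\frac{\nu}{1+\gamma}\Big)\le\Delta(\tilde p,p_u)+\beta
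\end{equation}
holds for every distribution $\tilde p$.

In particular, assume that we have $\SQ{\varepsilon}(u)$ and that $\varepsilon'=(1+\gamma)(\varepsilon+\beta)/q<1$. Then $K$, run on one sample, succeeds with probability at least $(1-\varepsilon')q/(1+\gamma)$. Conditioned on success, its output distribution is within distance $\varepsilon'$ of $p_{Mu}$.
\end{formal}
\begin{proof}
We can assume $\norm{u}=1$. Take $\mathcal I=[n]$ and $\mathcal J=[m]\cup\{\bot_1,\ldots,\bot_n\}$, with $\nu(\bot_i)=0$. Define
\[
\pi(i,j)=\abs{M(j,i)u(i)}^2\quad(j\in[m]),\qquad \pi(i,\bot_i)=\big(1-\norm{M(\cdot,i)}^2\big)\abs{u(i)}^2,
\]
and let $\pi$ be zero elsewhere. The columns of $M$ have norm at most one, so $\pi$ is a probability distribution with first marginal $p=p_u$. On $[m]$, the ratio $\rho$ is given by Equation~\eqref{eq:rho}.

\paragraph{Domination.} We show that $\nu$ is $s$-dominated by $\pi$. Given $f$ and $g$, let $fu$ denote the entrywise product. For each $j\in[m]$ we have
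\[
g(j)\,[Mu](j)=[M(fu)](j)+r(j),\quad\text{where}\quad r(j)=\sum_iM(j,i)u(i)\,\big(g(j)-f(i)\big).
\]
The left-hand side defines a vector of norm $\norm{g}_\nu$. Since $\norm{M}\le1$, we have $\norm{M(fu)}\le\norm{fu}=\norm{f}_p$. The sum defining $r(j)$ has at most $s$ nonzero terms, so the Cauchy--Schwarz inequality gives $\norm{r}^2\le s\norm{g-f}_\pi^2$. Inequality~\eqref{eq:dom} with $\phi=s$ now follows from the triangle inequality.

\paragraph{Cost.} Let $K$ be the procedure $\mathsf{Recycle}$ with $\phi=s$. It never outputs a symbol $\bot_i$, since $\rho$ vanishes there. To sample from $\pi(\cdot\mid i)$ we list column $i$. To compute $\rho(j)$ and sample from $\pi(\cdot\mid j)$ for $j\in[m]$, we list row $j$ and query at most $s$ entries of $u$. From $\bot_i$ the walk returns to $i$. Each of the $L$ steps thus costs $O(s)$.

\paragraph{Error.} Proposition~\ref{prop:recycle} gives $\Delta(p_uK,\nu/(1+\gamma))\le\beta$, and Lemma~\ref{lemma:contract} gives $\Delta(\tilde pK,p_uK)\le\Delta(\tilde p,p_u)$. This proves Inequality~\eqref{eq:main}. The remaining claims follow from Lemma~\ref{lemma:normalize}.
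\end{proof}

The procedure needs to know neither $\varepsilon$ nor $\norm{u}$. The sparsity of the columns is only used to implement the walk, so dense columns are allowed if we can obtain their norms and sample from them exactly. The theorem also covers quantum operations with several sparse Kraus operators, since stacking these operators gives a matrix of norm at most one.

\subsection{Nonlinear maps}\label{sub:nonlinear}
We call a map $F\colon\Comp^n\to\Comp^m$ \emph{$s$-sparse} if there is a bipartite graph between $[n]$ and $[m]$, of maximum degree at most $s$, such that $[F(x)](j)$ depends only on the entries of $x$ at the neighbors of $j$. We assume that listing the neighbors of a vertex and evaluating one coordinate of $F$ have cost $O(s)$.

\begin{formal}{2}
Let $F$ be an $s$-sparse map such that $\norm{F(x)}\le\norm{x}$ for all $x\in\Comp^n$. Then Theorem~\ref{th:main} holds with $F(u)$ in place of $Mu$.
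\end{formal}
\begin{proof}
Let $p=p_u$ and $\nu(j)=\abs{[F(u)](j)}^2/\norm{u}^2$. For $S\subseteq[m]$, let $N(S)$ be its set of neighbors, and let $u'$ be obtained from $u$ by setting the entries outside $N(S)$ to zero. The vectors $F(u)$ and $F(u')$ agree on $S$. Hence
\[
\nu(S)\le\frac{\norm{F(u')}^2}{\norm{u}^2}\le\frac{\norm{u'}^2}{\norm{u}^2}=p(N(S)).
\]
As in \cite{Aaronson,AST}, the max-flow min-cut theorem now gives a measure $\sigma$ on the edges such that $\sum_i\sigma(i,j)=\nu(j)$ for all $j$ and $\sum_j\sigma(i,j)\le p(i)$ for all $i$.

We use $\sigma$ only in the analysis. Define $\pi(i,j)=p(i)/s$ for each edge $(i,j)$, and put the rest of the mass $p(i)$ on $(i,\bot_i)$. Then $\sigma\le s\pi$, so for all $f$ and $g$ we have
\[
\norm{g}_\nu=\norm{g}_\sigma\le\norm{f}_\sigma+\norm{g-f}_\sigma\le\norm{f}_p+\sqrt s\,\norm{g-f}_\pi.
\]
Thus $\nu$ is $s$-dominated by $\pi$. Both conditional distributions of $\pi$, and the ratio $\rho(j)$, can be computed at cost $O(s)$. The rest of the proof is as for Theorem~\ref{th:main}.
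\end{proof}

No continuity of $F$ is required. The theorem applies, for example, to sparse neural networks without biases whose weight matrices have norm at most one and whose activation functions $h$ satisfy $\abs{h(z)}\le\abs{z}$.

\section{Lower Bounds}\label{sec:lower}

\subsection{Plain rejection sampling loses a factor of order $s$}\label{sub:plain}
We first show that a better analysis of the method from Section~\ref{sec:motivation} cannot give Theorem~\ref{th:main}.

\begin{proposition}
For every $s\ge2$ there is an instance with $q\ge1/2$ and $\varepsilon=1/(2s+2)$ on which plain rejection sampling has error at least $1/6$.
\end{proposition}
\begin{proof}
Let $B$ have $s$ rows. Each row has the entry $1/\sqrt{2s}$ in one column shared by all rows, and in $s-1$ columns of its own. Then $BB^\dagger=\frac1{2s}((s-1)I+\mathbf 1\mathbf 1^\dagger)$, so $\norm{B}\le1$. Let $x$ equal $\sqrt{s-1}$ on the shared column and $1$ on the others. Then $\norm{x}^2=(s-1)(s+1)$ and
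\[
\norm{Bx}^2=\tfrac12(s-1)(1+\sqrt{s-1})^2\ge\tfrac12\norm{x}^2.
\]

Take $M=B\oplus B$ and $u=x\oplus x$. Let $\tilde p$ be $p_u$ conditioned on avoiding the shared column of the first copy, so that $\Delta(\tilde p,p_u)=1/(2s+2)$. Under $p_u$, that column accounts for half of the proposals of each row of the first copy. All rows have the same acceptance probability. The output therefore lies in the first copy with probability $1/3$ instead of $1/2$.
\end{proof}

\subsection{Optimality of the error}
The next bound holds for every matrix, once we take many copies of it.

\begin{formal}{3}
Let $M$ be any matrix with $\norm{M}=1$, let $y$ be any unit vector, and let $\varepsilon\in(0,1)$ and $N\ge2$. Write $q=\varepsilon+(1-\varepsilon)\norm{My}^2$ and $M'=M\otimes I_N$. Consider an algorithm that makes at most $T$ queries, takes any number of samples, and outputs an index. There exist a unit vector $u$ with $\norm{M'u}^2=q$ and an implementation of $\SQ{\varepsilon}(u)$ on which its output distribution is at distance at least
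\[
\frac{\varepsilon}{q}-\frac{T+1}{N-1}
\]
from $p_{M'u}$.
\end{formal}
\begin{proof}
Let $x$ be a unit vector with $\norm{Mx}=1$. For $k\in\{2,\ldots,N\}$ define
\[
u_k=\sqrt{1-\varepsilon}\;y\otimes e_1+\sqrt\varepsilon\;x\otimes e_k.
\]
Then $\norm{M'u_k}^2=q$, and $p_{M'u_k}$ gives mass $\varepsilon/q$ to the $k$-th block. We use the sampler $\tilde p=p_{y\otimes e_1}$, which is at distance $\varepsilon$ from each $p_{u_k}$.

Consider the run of the algorithm in which all queries outside the first block are answered by zero. Its queries and its output touch at most $T+1$ blocks. So some block $k\ge2$ is touched with probability at most $(T+1)/(N-1)$. The run on $u_k$ is identical to this run until block $k$ is queried. It therefore outputs an index in block $k$ with probability at most $(T+1)/(N-1)$.
\end{proof}

\subsection{Necessity of the logarithm}
We use a tree whose root receives more mass than its neighborhood can supply without knowing in which direction the root lies. Trees play a similar role in a lower bound of Eden, Ron and Rosenbaum \cite{ERR} for sampling the edges of a graph.

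\begin{formal}{4}
Consider a sample transformer that makes at most $T\ge1$ queries, each returning an entry of $u$ or a whole row or column of $M$. Assume that it satisfies Inequality~\eqref{eq:main}, with some $\gamma\le1$, for all $16$-sparse matrices of norm at most one and all unit vectors, in all dimensions. Then $\beta\ge16^{-2T-1}$.
\end{formal}
\begin{proof}
Take the rooted tree whose leaves are all at depth $2T$ and whose other vertices have degree $16$. It has $V\le2\cdot16^{2T}$ vertices. Call the vertices at even depth \emph{rows}, and the $n_0\le V$ vertices at odd depth \emph{columns}. Label the rows and the columns by two independent uniformly random injections into $[N]$, where $N=V+2(T+1)V^2$.

Let $M\in\Real^{N\times N}$ have the entry $1/8$ for each adjacent pair, and zero elsewhere. The adjacency matrix of the tree is $D+D^\dagger$, where $D$ maps each vertex to its parent. Since $DD^\dagger$ is diagonal with entries at most $16$, we have $\norm{D}\le4$ and thus $\norm{M}\le1$. Let $u$ equal $n_0^{-1/2}$ on the columns of the tree, and zero elsewhere. The root $r$ has $\nu(r)=4/n_0$. For $\tilde p=p_u$, Inequality~\eqref{eq:main} then implies that $r$ is output with probability at least $2/n_0-\beta$.

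Call an index \emph{seen} if it is the input index or appeared in an earlier answer. In the \emph{modified run}, queries to unseen indices are answered by zero, and an unseen output is replaced by failure. At any time in this run, the labels of the unseen vertices are uniform among the unseen labels. So the real run and the modified run differ with probability at most $(T+1)V/(N-V)=1/(2V)$.

The modified run started at a column $x$ only queries vertices within distance $T-1$ of $x$, and its output is within distance $T$ of $x$. It can therefore output $r$ only if $x$ has depth at most $T$. For every such $x$, the ball of radius $T$ around $x$ is a ball of the infinite $16$-regular tree, with uniformly random labels. Hence the probability $h_\ell$ that the output is at distance $\ell$ from $x$ does not depend on $x$. By the symmetry of the ball, each of the $n_\ell=16\cdot15^{\ell-1}$ vertices at that distance is output with probability $h_\ell/n_\ell$. For odd $\ell\le T$ there are exactly $n_\ell$ columns at distance $\ell$ from $r$. So the modified run outputs $r$ with probability
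\[
\frac1{n_0}\sum_{\ell\le T,\ \ell\text{ odd}}n_\ell\cdot\frac{h_\ell}{n_\ell}\le\frac1{n_0}.
\]
Combining these bounds gives $2/n_0-\beta\le1/n_0+1/(2V)$, and thus $\beta\ge1/(2V)\ge16^{-2T-1}$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Dequantizing the sparse QSVT up to the optimal sampling error}\label{sub:qsvt}
We study the sampling version of the problem considered in \cite{GL} and \cite[Section~6.3]{LG}.

\begin{center}
\fbox{\begin{minipage}{14.5cm}\vspace{1mm}
{\sf Sparse QSVT Sampling}
\begin{description}
\item[Input:] an $s$-sparse Hermitian matrix $A\in\Comp^{n\times n}$ with $s\ge2$, a unit vector $u$, a function $f$ with $\abs{f}\le1$ on the spectrum of $A$, and parameters $\eta\in(0,1/2]$ and $q\in(0,1]$ such that $\norm{f(A)u}^2\ge q$.
\item[Goal:] sample from a distribution within total variation distance $\eta$ of $p_{f(A)u}$.
\end{description}
\end{minipage}}
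\end{center}

Even and odd singular value transformations of an arbitrary matrix $A$ are included, by passing to the matrix $\left(\begin{smallmatrix}0&A^\dagger\\A&0\end{smallmatrix}\right)$ and the vector $u\oplus0$.

\begin{theorem}\label{th:qsvt}
Let $\xi\in(0,1)$ and $\beta=\xi\eta q/12$. Assume that we have $\SQ{\varepsilon}(u)$ and know a polynomial $\myp$ of degree $d$ with $\abs{\myp-f}\le\beta/2$ on the spectrum of $A$.
\begin{itemize}
\item[(i)] If $\varepsilon\le(1-\xi)\eta q$, then {\sf Sparse QSVT Sampling} can be solved with $O(1/q)$ samples and time $\tilde O\big(s^{2d}\log(1/\beta)/(\xi^2q)\big)$, both in expectation.
\item[(ii)] If $\varepsilon\ge(1+\xi)\eta q$ and $n\ge4$ is even, then every algorithm makes at least $\xi\eta(n/2-1)-1$ queries in the worst case, even for $f(x)=x$ and diagonal $A$.
\end{itemize}
\end{theorem}
\begin{proof}
For (i), let $M=\myp(A)/(1+\beta/2)$. Then $\norm{M}\le1$ and $\norm{M-f(A)}\le\beta$. Each row and column of $M$ has at most $1+s+\cdots+s^d\le2s^d$ nonzero entries. It can be listed in time $\tilde O(s^d)$ by computing the corresponding row or column of $A,A^2,\ldots,A^d$ in turn.

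Let $\nu(j)=\abs{[Mu](j)}^2$ and $\nu_f(j)=\abs{[f(A)u](j)}^2$. The restrictions of $Mu$ and $f(A)u$ to any set have norms at most one, and these norms differ by at most $\beta$. Thus $\Delta(\nu,\nu_f)\le2\beta$. Theorem~\ref{th:main} with $\gamma=\xi/4$ now gives
\[
\Delta\Big(\tilde pK,\frac{\nu_f}{1+\gamma}\Big)\le\varepsilon+3\beta\le\Big(1-\frac{3\xi}{4}\Big)\eta q\le\eta\cdot\frac{\abs{\nu_f}}{1+\gamma}.
\]
By Lemma~\ref{lemma:normalize}, a run of $K$ succeeds with probability at least $(1-\eta)q/(1+\gamma)\ge q/4$, and conditioned on success its error is at most $\eta$. We repeat with fresh samples until a run succeeds.

For (ii), let $\varepsilon_0=(1+\xi)\eta q$, which is smaller than $q$. Apply Theorem~\ref{th:lower} with $\varepsilon_0$ in place of $\varepsilon$, with $M=\mathrm{diag}(1,0)$ and $N=n/2$, and with $y$ chosen so that $\varepsilon_0+(1-\varepsilon_0)\norm{My}^2=q$. An algorithm with $T$ queries and error at most $\eta$ must satisfy $(1+\xi)\eta-(T+1)/(N-1)\le\eta$, which is the claim.
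\end{proof}

For fixed $\xi$ and $\eta$, truncating long runs shows that the expected number of queries in (ii) is also $\Omega(n)$. For the geometrically local matrices of \cite{SF}, the rows and columns of $\myp(A)$ can be listed in time polynomial in $d$, and the factor $s^{2d}$ in (i) becomes polynomial in $d$.

\begin{corollary}\label{cor:inv}
Let $A$ be $s$-sparse and Hermitian with $s\ge2$ and $\norm{A}\le1$. Let $\eta\in(0,1/2]$, and let $\xi\in(0,1)$ be a constant. Assume that we have $\SQ{\varepsilon}(u)$.
\begin{itemize}
\item[(i)] If $\norm{A^{-1}}\le\kappa$ and $\varepsilon\le(1-\xi)\eta/\kappa^2$, then we can sample from $p_{A^{-1}u}$ with error $\eta$ in expected time $\tilde O(s^{O(\kappa\log(\kappa/\eta))})$.
\item[(ii)] If $t\ge0$ and $\varepsilon\le(1-\xi)\eta$, then we can sample from $p_{e^{-\mathrm{i}At}u}$ with error $\eta$ in expected time $\tilde O(s^{O(t+\log(1/\eta))})$.
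\end{itemize}
\end{corollary}
\begin{proof}
We use two standard approximations, valid for any $\delta\in(0,1/2]$. The function $1/x$ is $\delta$-approximated on $\{x:1/\kappa\le\abs{x}\le1\}$ by an explicit polynomial of degree $O(\kappa\log(\kappa/\delta))$ \cite{CKS}. The function $e^{-\mathrm{i}tx}$ is $\delta$-approximated on $[-1,1]$ by an explicit polynomial of degree $O(t+\log(1/\delta))$ \cite{GSLW}. Apply Theorem~\ref{th:qsvt} with $f(x)=1/(\kappa x)$ and $q=1/\kappa^2$ for (i), and with $f(x)=e^{-\mathrm{i}tx}$ and $q=1$ for (ii).
\end{proof}

Both conditions on $\varepsilon$ are essentially optimal. Theorem~\ref{th:lower} with $M=\mathrm{diag}(1,1/\kappa)$ and $y=e_2$ shows that inversion needs $\Omega(n)$ queries for any fixed $\varepsilon>\eta/((1-\eta)\kappa^2)$. With $M$ unitary, it shows the same for Hamiltonian simulation and any fixed $\varepsilon>\eta$.

\subsection{Estimating matrix elements with linear bias}\label{sub:element}
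Theorem~\ref{th:main} lets us run the Hadamard test on one classical sample.

\begin{theorem}\label{th:element}
Let $M$ be $s$-sparse with $\norm{M}\le1$, and assume that we have $\SQ{\varepsilon}(u)$ and $\SQ{\varepsilon}(v)$ for unit vectors $u$ and $v$. For any $\gamma,\xi,\delta\in(0,1]$, we can estimate the real part (or the imaginary part) of $v^\dagger Mu$ within $2(1+\gamma)\varepsilon+\xi$, with probability at least $1-\delta$, at cost
\[
O\Big(\frac{s^2\log(e/\xi)\log(2/\delta)}{\gamma^2\xi^2}\Big).
\]
\end{theorem}
\begin{proof}
Define
\[
z=\frac1{\sqrt2}\begin{pmatrix}u\\v\end{pmatrix},\qquad M'=\frac1{\sqrt2}\begin{pmatrix}M&I\\M&-I\end{pmatrix}.
\]
Choosing one of the two samplers at random gives $\SQ{\varepsilon}(z)$. The matrix $M'$ is $2s$-sparse, and $\norm{M'}\le1$ since it is the product of a unitary and $M\oplus I$. The two halves of $M'z$ are $(Mu\pm v)/2$, and their squared norms differ by $\mathrm{Re}(v^\dagger Mu)$.

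Run the transformer of Theorem~\ref{th:main} for $M'$ and $z$ with $\beta=\xi/8$. Let $X=1+\gamma$ if the output is in the first half, $X=-(1+\gamma)$ if it is in the second half, and $X=0$ on failure. By Inequality~\eqref{eq:main},
\[
\abs{\Ex[X]-\mathrm{Re}(v^\dagger Mu)}\le2(1+\gamma)(\varepsilon+\beta)\le2(1+\gamma)\varepsilon+\xi/2.
\]
By Hoeffding's inequality, the mean of $O(\xi^{-2}\log(2/\delta))$ runs is within $\xi/2$ of $\Ex[X]$ with probability at least $1-\delta$. For the imaginary part, replace $M$ by $-\mathrm{i}M$.
\end{proof}

\subsection{Gate-by-gate sampling for circuits of sparse operations}\label{sub:circuit}
Bravyi, Gosset and Liu \cite{BGL} reduced sampling from a circuit of few-qubit gates to computing the amplitudes of its intermediate states. Since sample transformers compose, the same reduction holds for arbitrary sparse operations.

\begin{theorem}\label{th:circuit}
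Let $M_1,\ldots,M_T$ be $s$-sparse matrices of norm at most one, let $u_0$ be a unit vector, and let $u_t=M_tu_{t-1}$, with $u_T\ne0$. Write $\nu_t(j)=\abs{u_t(j)}^2$. Assume that we have $\SQ{\varepsilon}(u_0)$ and can query the entries of each $u_t$ at unit cost. For any $\beta\in(0,1]$, there is a procedure that uses one sample, has cost $O(T^3s^2\log(eT/\beta))$, and outputs each $j$ with a probability $\mu(j)$ such that
\[
\Delta(\mu,c\,\nu_T)\le\varepsilon+\beta,\qquad\text{where }c=(1+1/T)^{-T}\ge1/e.
\]
If all the $M_t$ are isometries, we can sample from $p_{u_T}$ with error at most $\varepsilon$ at cost $O(Ts^{5/2})$.
\end{theorem}
\begin{proof}
Let $K_t$ be the transformer of Theorem~\ref{th:main} for $M_t$ and $u_{t-1}$, with parameters $\gamma=1/T$ and $\beta/T$. Take Inequality~\eqref{eq:main} with $\tilde p=p_{u_{t-1}}$ and multiply it by $\norm{u_{t-1}}^2\le1$. This gives $\Delta(\nu_{t-1}K_t,\nu_t/(1+\gamma))\le\beta/T$. Now let $\tilde p$ be the distribution of the sampler for $u_0$. By Lemma~\ref{lemma:contract} and induction on $t$,
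\[
\Delta\big(\tilde pK_1\cdots K_t,\ (1+\gamma)^{-t}\nu_t\big)\le\varepsilon+t\beta/T.
\]
Taking $t=T$ proves the first claim. For isometries, we compose the transformers of Proposition~\ref{prop:iso} instead.
\end{proof}

\end{document}
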